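\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cyl}{Cyl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Interpolation of Lipschitz data by shallow networks]{Interpolation of Lipschitz Data by Shallow Neural Networks: Lower Bounds, Extremal Datasets, and a Dimension-Free Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

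\begin{document}

\begin{abstract}
Liu and Zuazua conjectured that the least total weight of a shallow neural network (NN) interpolating $N$ samples of a Lipschitz function is bounded independently of $N$. For the ReLU activation, we determine how this weight actually grows. On every set of $N$ points in the unit ball of $\R^d$, some bounded $1$-Lipschitz labels require weight at least $c_dN^{1/2+1/(2d)}$, and at least $c\log N/\log\log N$ with a universal $c>0$. Grids attain the first bound. An explicit high-dimensional set attains the second up to the factor $\log\log N$.

At the other extreme, collinear points can require weight $N-1$. We prove that no dataset, in any dimension, is substantially worse: for every $\eps>0$, weight $C_\eps N^{1+\eps}$ always suffices. No assumption is made on the separation or the position of the points.
\end{abstract}

\maketitle

\section{Introduction}

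The size of the weights is a standard measure of the complexity of a neural network. We study it for shallow ReLU NNs,
\begin{equation}\label{eq:shallow}
f_{\mathrm{shallow}}(x,\Theta)=\sum_{j=1}^P\omega_j\,\sigma(\langle a_j,x\rangle+b_j),\qquad \sigma(t)=\max\{t,0\},
\end{equation}
where $\omega_j\in\R$ and $(a_j,b_j)$ lies in the Euclidean unit ball $\Omega$ of $\R^{d+1}$. Let $X$ be a set of $N\ge2$ points in the unit ball $B^d$ of $\R^d$. For labels $f\colon X\to\R$, the value of the sparse exact representation problem is
\begin{equation}\label{pb:exact}\tag{P$_0$}
V(X,f)=\min_{P,\,\Theta}\Big\{\sum_{j=1}^P|\omega_j|\ \Big|\ f_{\mathrm{shallow}}(x,\Theta)=f(x)\text{ for all }x\in X\Big\}.
\end{equation}
Liu and Zuazua \cite[Thm.~2.9]{LZ} show that the minimum is attained with $P=N$ and equals the value of a convex mean-field relaxation. They also bound the generalization error in terms of this value \cite[Prop.~3.4]{LZ}.

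\subsection{Motivation and problem statement}
These results leave open how large $V(X,f)$ is. In \cite[Sec.~8]{LZ} it is conjectured that the supremum norm and the Lipschitz constant of $f$ control it, uniformly in $N$. In other words, the quantity
\[
\Lambda(X)=\max\big\{V(X,f)\ \big|\ \|f\|_\infty\le1,\ \Lip(f)\le1\big\}
\]
should stay bounded as samples are added. Known examples of Lipschitz functions without an integral representation \cite{SESS,OWSS} already exclude this on a cube. We ask what remains of the conjecture:
\begin{enumerate}
\item How small can $\Lambda(X)$ be for a well-chosen set of $N$ points?
\item What is the best bound on $\Lambda(X)$ that depends on $N$ alone?
\end{enumerate}

\subsection{Methodology and main results}
Table \ref{table} gives the answers.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Best set of $N$ points & Worst set of $N$ points\\ \hline
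Fixed & of order $N^{\frac12+\frac1{2d}}$ & of order $N$\\ \hline
Arbitrary & between $c\,\frac{\log N}{\log\log N}$ and $C\log N$ & between $N-1$ and $C_\eps N^{1+\eps}$\\ \hline
\end{tabular}
\smallskip
\caption{Size of $\Lambda(X)$, from Theorems \ref{thm:lower}, \ref{thm:fixed}, \ref{thm:free} and Propositions \ref{prop:tree}, \ref{prop:line}.}
\label{table}
\end{table}

\textit{Duality.} For a finitely supported signed measure $p$ of total mass zero, set
\[
\|p\|_{\KR}=\sup_{\Lip(f)\le1}\langle p,f\rangle,\qquad
\|p\|_\sigma=\sup_{|a|\le1,\ b\in\R}\big|\big\langle p,\sigma(\langle a,\cdot\rangle+b)\big\rangle\big|.
\]
Let $\Gamma(X)$ be the largest ratio $\|p\|_{\KR}/\|p\|_\sigma$ over such $p\neq0$ supported on $X$. Appendix \ref{app:dual} shows that
\begin{equation}\label{eq:dual}
1\le\Gamma(X)\le\Lambda(X)\le5\,\Gamma(X).
\end{equation}
Thus we must find how much of the Kantorovich--Rubinstein norm a single neuron can detect. Note that $\Gamma$ is monotone under inclusion, invariant under similarities, and independent of the ambient dimension.

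\medskip
\textit{Lower bounds.} We build $p$ from dipoles whose effects on every neuron nearly cancel. In fixed dimension their coefficients come from discrepancy theory. In arbitrary dimension we extract from $X$ a long comb or a deep binary tree. On the tree, a neuron that detects the dipole at one node cannot remain strongly nonlinear on both of its subtrees.

\medskip
\textit{Upper bounds.} In fixed dimension, Lipschitz labels are a sum of $\mathcal O(N)$ smooth bumps, each of bounded weight. A random projection transfers this to any dimension, but it has norm about $\sqrt N$ and gives only $N^{3/2+\eps}$. We remove this loss by a geometric alternative. Bumps centered at the vertices of a well-conditioned simplex can be produced together, at about the weight of one bump in their joint dimension (Lemma \ref{lem:simplex}). If there is no large simplex, distant centers lie in disjoint cylinders (Lemma \ref{lem:cyl}). The dimensions needed to treat the clusters of centers separately then add up to about $N$.

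\subsection{Main contributions}
The main results are those in the second row of Table \ref{table}. Theorem \ref{thm:lower} shows that no choice of samples, in any dimension, makes the conjecture true. Proposition \ref{prop:tree} shows that it can nevertheless hold up to a logarithm. Theorem \ref{thm:free} replaces the conjecture by a general bound with the optimal exponent, which is the exponent of the line. The first row of the table is obtained by adapting known methods.

\subsection{Related works}
\textit{Lipschitz functions and shallow NNs.} The functions of finite weight are characterized in \cite{SESS} for $d=1$, and through the Radon transform in \cite{OWSS}. Proposition \ref{prop:line} is a discrete form of the first characterization, and Lemma \ref{lem:bumps} uses the Radon argument of \cite{OWSS,MSX}. The approximation of Lipschitz functions under a weight constraint is studied in \cite{Bach}, and sharp entropy estimates are proved in \cite{SX}. The exponent $\frac12+\frac1{2d}$ for grids is implicit in this theory. These works fix the dimension, whereas \eqref{pb:exact} allows $d$ to be as large as $N$ and the points to be arbitrarily close.

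\medskip
\textit{Memorization.} Baum \cite{Baum} fits $d$ points at a time by passing a hyperplane through them. Lemma \ref{lem:simplex} is a version of this idea with controlled weights. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} approximately fit bounded labels on well-dispersed, nearly orthogonal points with weight $\sqrt N$, up to logarithms. They prove a matching lower bound with random signs, an argument that we adapt to combs. We know of no earlier dimension-free estimate for \eqref{pb:exact} on arbitrary sets.

\medskip
\textit{Sliced transport.} For uniform measures on $N$ points, the distortion between the $2$-Wasserstein distance and its sliced version is at most $N^2$, up to logarithms \cite{Dym}; see \cite{NWS} for further comparisons. Those distances use whole one-dimensional projections, whereas $\|p\|_\sigma$ tests a projection against a single kink.

\medskip
\textit{Tools.} The lower bound in fixed dimension follows Matou\v{s}ek's proof of the discrepancy bound for half-spaces \cite[Ch.~5]{Mat}. That a finite metric space carries linearly many independent dipoles is known from \cite{DKO}. We also use random projections to constant dimension \cite{MatJL} and the ball-growing decomposition of \cite{LS}. Extracting the linear term of a Riesz product is a classical device in the theory of Sidon sets \cite{Drury}, and Lemma \ref{lem:simplex} contains a variant of it.

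\subsection{Organization}
Section \ref{sec:lower} contains the lower bounds and the extremal examples, and Section \ref{sec:upper} the upper bounds. Consequences are discussed in Section \ref{sec:discussion}. The longer proofs are collected in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists the remaining gaps. Appendix \ref{app:dual} proves \eqref{eq:dual}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. A set is \emph{$r$-separated} if its points are at mutual distance at least $r$. A \emph{dyadic} number is an integer power of $2$. Besides standard probabilistic inequalities, we use four published results.

\begin{thm}[{Haussler; see \cite[Lem.~5.14]{Mat}}]\label{thm:pack}
Let $\mu$ be a non-atomic probability measure on $\R^d$ and $0<\delta\le1$. There are at most $C_d\delta^{-d}$ open half-spaces such that every open half-space differs from one of them by a set of $\mu$-measure at most $\delta$.
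\end{thm}

The cited lemma is a packing bound for uniform measures on finite sets. Applying it to a large sample from $\mu$ gives the form above.

\begin{thm}[Lovett--Meka \cite{LM}]\label{thm:LM}
Let $v_1,\dots,v_m\in\R^n$ and $c_1,\dots,c_m\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. There is $t\in[-1,1]^n$ with $\|t\|_{\ell^1}\ge n/4$ and $|\langle t,v_j\rangle|\le c_j|v_j|$ for all $j$.
\end{thm}

\begin{thm}[Bartal--Linial--Mendel--Naor; see \cite{MN}]\label{thm:ramsey}
There is a universal $D_0$ such that every $N$-point metric space $(X,d_X)$ has a subset of at least $\sqrt N$ points carrying an ultrametric $\rho$ with $d_X\le\rho\le D_0d_X$.
\end{thm}

\begin{thm}[Spielman--Srivastava \cite{SS}]\label{thm:RI}
Let $M\ne0$ be a matrix with $n$ columns. There is a set $I$ of at least $\lfloor\|M\|_F^2/(4\|M\|^2)\rfloor$ indices such that $|Mt|^2\ge\|M\|_F^2|t|^2/(4n)$ for all $t$ supported on $I$.
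\end{thm}

\section{Lower bounds and extremal datasets}\label{sec:lower}

\subsection{A lower bound for every dataset}

\begin{thm}\label{thm:lower}
Every set $X\subset B^d$ of $N\ge3$ points satisfies
\begin{align}
\Lambda(X)&\ge c_d\,N^{\frac12+\frac1{2d}},\label{eq:lower_d}\\
\Lambda(X)&\ge c\,\frac{\log N}{\log\log N},\label{eq:lower_log}
\end{align}
where $c_d>0$ depends only on $d$ and $c>0$ is universal.
\end{thm}

\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\subsection{Extremal datasets}
By Theorem \ref{thm:fixed} below, grids attain \eqref{eq:lower_d}. In high dimension, no power of $N$ is a valid lower bound.

\begin{prop}\label{prop:tree}
For every $h\ge1$ there is a set $X$ of $N=2^h$ points in a Euclidean unit ball with $\Lambda(X)\le1+6h$. This weight is achieved with $2h+1$ neurons.
\end{prop}

\begin{proof}
Take orthonormal vectors $e_1,\dots,e_h$ and $e'_v$, where $v$ runs over the binary words of length $|v|\in\{1,\dots,h\}$. Let $r_j=2^{-j^2}$. For $\alpha\in\{0,1\}^h$, with prefixes $\alpha|j$, put
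\[
x_\alpha=\sum_{j=1}^hr_j\big(\alpha_je_j+e'_{\alpha|j}\big).
\]
These points have norm less than $1$. For a shorter word $v$, define $x_v$ by padding $v$ with zeros.

Let $\|f\|_\infty\le1$ and $\Lip(f)\le1$. If $|v|=j-1$, then $|x_{v1}-x_{v0}|\le2r_j$, so the number $c_v=(f(x_{v1})-f(x_{v0}))/(2r_j)$ lies in $[-1,1]$. Let $c_v^\pm$ be its positive and negative parts, and set
\[
a_1^\pm=c_\emptyset^\pm e_1,\qquad a_j^\pm=e_j-\frac{r_j}{r_{j-1}}\sum_{|v|=j-1}(1-c_v^\pm)\,e'_v\quad\text{for }j\ge2.
\]
Then $|a_j^\pm|\le\sqrt2$ and $\sigma(\langle a_j^\pm,x_\alpha\rangle)=r_j\alpha_jc^\pm_{\alpha|(j-1)}$. Telescoping gives
\[
f(x_\alpha)=f(x_\emptyset)\,\sigma(1)+2\sum_{j=1}^h\Big(\sigma(\langle a_j^+,x_\alpha\rangle)-\sigma(\langle a_j^-,x_\alpha\rangle)\Big).
\]
After rescaling the neurons into $\Omega$, the total weight is at most $1+4\sqrt2\,h$.
\end{proof}

Subsets of this example give $\Lambda(X)\le C\log N$ for every $N$. The opposite extreme occurs on a line.

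\begin{prop}\label{prop:line}
If $X$ consists of $N$ collinear points, then $\Lambda(X)\ge N-1$.
\end{prop}

\begin{proof}
Order the points along the line and let $p=\sum_{i<N}(-1)^i(\delta_{x_{i+1}}-\delta_{x_i})/|x_{i+1}-x_i|$. A zigzag with slopes $\pm1$ gives $\|p\|_{\KR}\ge N-1$. The successive difference quotients of a neuron form a monotone sequence in $[0,1]$ or in $[-1,0]$. Their alternating sum has modulus at most $1$, so $\|p\|_\sigma\le1$.
\end{proof}

\section{Upper bounds for arbitrary datasets}\label{sec:upper}

In this section and its proofs, the constants implicit in $\lesssim$ depend only on $d$ in Theorem \ref{thm:fixed}, and only on $\eps$ from Subsection \ref{sec:free} on. A \emph{bump} is a smooth function $H$ on some $\R^K$, with $K\lesssim1$, that is supported in a ball of radius $\lesssim1$ about the origin and satisfies $\|H\|_{C^j}\lesssim_j1$ for every $j$. In each dimension we fix a bump $\chi$ with values in $[0,1]$ such that $\chi(w)=1$ for $|w|\le1$ and $\chi(w)=0$ for $|w|\ge2$.

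We say that $g\in C^2(\R^d)$ has \emph{cost} at most $t$ if
\[
\|\nabla^2g\|_\infty\le t^2\qquad\text{and}\qquad|\langle p,g\rangle|\le t\,\|p\|_\sigma
\]
for every finitely supported $p$ of mass zero. Costs are subadditive. Testing with $p=\delta_x-\delta_{x'}$ shows that also $\|\nabla g\|_\infty\le t$.

\subsection{The case of fixed dimension}

\begin{lem}\label{lem:bumps}
Let $H=\sum_{i=1}^mH_i(\cdot-w_i)$, where the $H_i$ are bumps on $\R^K$ and the $w_i$ are $1$-separated points of a ball of radius $D\ge1$. For every linear map $A\colon\R^d\to\R^K$, the function $H\circ A$ has cost $\lesssim\sqrt{mD}\,\|A\|$.
\end{lem}

\begin{proof}
The supports have bounded overlap, which gives the bound on the Hessian. We may assume that $K$ is odd, by passing to $H\otimes\chi$ and $(A,0)$. The inversion formula for the Radon transform $\mathcal R$ then reads
\[
H(w)=\int_{S^{K-1}}\psi_\theta(\langle\theta,w\rangle)\,d\theta,\qquad\psi_\theta(t)=c_K\,\partial_t^{K-1}\mathcal RH(\theta,t).
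\]
Each $\psi_\theta$ is supported in an interval of length $\lesssim D$, and $\psi_\theta(t)=\int\psi_\theta''(s)\sigma(t-s)\,ds$. Hence $|\langle p,H\circ A\rangle|\le\|A\|\,\|p\|_\sigma\int\|\psi_\theta''\|_{L^1}d\theta$. By the Cauchy--Schwarz inequality and the Fourier slice theorem, the last integral is $\lesssim\sqrt D\,\|H\|_{W^{(K+3)/2,2}}\lesssim\sqrt{mD}$.
\end{proof}

For a finite set $W$ and each dyadic $r$, fix a maximal $r$-separated subset $\cN_r(W)$, in such a way that $\cN_{2r}(W)\subseteq\cN_r(W)$. For $T\ge1$, let $\cN_r^T(W)$ consist of the points of $\cN_r(W)$ that have another point of $\cN_r(W)$ within distance $Tr$.

\begin{lem}\label{lem:nets}
Let $W$ be a set of $N$ points in a Euclidean space.
\begin{enumerate}
\item We have $\sum_r|\cN_r^T(W)|\le2N\log_2(4T)$. In particular, $\sum_r|\cN_r^6(W)|\le10N$.
\item Let $W\subset\R^k$ with $k\lesssim1$, and let $f\colon W\to\R$ be $1$-Lipschitz. There are bumps $h_{r,z}$, vanishing for $|w|\ge2$, such that
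\[
f(w)=\mathrm{const}+\sum_r\sum_{z\in\cN_r^6(W)}r\,h_{r,z}\Big(\frac{w-z}r\Big)\qquad\text{for all }w\in W.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $l$ be the least integer with $2^l>2T$. A point of $\cN_r^T\cap\cN_{2^lr}$ has a neighbor in $\cN_r\setminus\cN_{2^lr}$, and two such points cannot share a neighbor. Thus $|\cN_r^T|\le2|\cN_r\setminus\cN_{2^lr}|$. Each point of $W$ belongs to the last set for at most $l$ values of $r$.

(2) Fix a smooth function $\vartheta$ with $\vartheta(s)=1/s$ for $s\ge1$. The functions
\[
\psi_{r,z}(w)=\chi\Big(\frac{w-z}r\Big)\,\vartheta\Big(\sum_{z'\in\cN_r}\chi\Big(\frac{w-z'}r\Big)\Big),\qquad z\in\cN_r,
\]
sum to $1$ on $W$. On $W$, the function $f_r=\sum_zf(z)\psi_{r,z}$ equals $f$ for small $r$, is constant for large $r$, and satisfies
\[
f_r-f_{2r}=\sum_{z\in\cN_r}\psi_{r,z}\sum_{z'\in\cN_{2r}}\big(f(z)-f(z')\big)\psi_{2r,z'}.
\]
Only pairs with $0<|z-z'|\le6r$ contribute. So the term indexed by $z$ has the stated form, and it vanishes unless $z\in\cN_r^6$.
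\end{proof}

\begin{thm}\label{thm:fixed}
Every set $X\subset B^d$ of $N$ points satisfies $\Lambda(X)\le C_dN$. If $X$ is $\delta$-separated, then also $\Lambda(X)\le C_d\sqrt{N/\delta}$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:nets} with $W=X$. By Lemma \ref{lem:bumps}, each of the at most $10N$ terms has pairing $\lesssim\|p\|_\sigma$ with $p$. The same lemma bounds the pairing of all the terms of scale $r$ together by $\lesssim\sqrt{N/r}\,\|p\|_\sigma$, and only scales $\delta/6\le r\le2$ occur. Now use \eqref{eq:dual}.
\end{proof}

For a grid, $\delta$ is of order $N^{-1/d}$, and the second bound matches \eqref{eq:lower_d}.

\subsection{The case of arbitrary dimension}\label{sec:free}

\begin{thm}\label{thm:free}
For every $\eps>0$ there is $C_\eps$ such that, for every $d$ and every set $X\subset B^d$ of $N$ points,
\[
\Lambda(X)\le C_\eps N^{1+\eps}.
\]
\end{thm}

We state the steps here and prove them in Section \ref{sec:proof}. Restricting to the span of $X$, we assume $d\le N$. Fix
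\[
0<\eps\le\tfrac1{20},\qquad L=N^\eps,\qquad k=\lceil20/\eps\rceil.
\]
It suffices to prove $\Gamma(X)\lesssim L^{14}N$. Since $\Gamma$ is monotone, we may assume that $N$ is large in terms of $\eps$.

For a finite set $Y\subset\R^d$, a subspace is \emph{$Y$-spanned} if it is spanned by vectors of $Y-Y$. A linear map $G\colon\R^d\to\R^k$ is a \emph{sketch} of $Y$ if $\|G\|\le\sqrt N$ and
\[
|Gu|\ge|u|/L\ \text{ for all }u\in Y-Y,\qquad\|G\Pi_E\|\le\sqrt{\dim E}\ \text{ for all $Y$-spanned }E.
\]
In particular $|Gu|\le|u|$ on $Y-Y$.

\begin{lem}\label{lem:sketch}
Every set of at most $N^4$ points in $\R^d$ has a sketch.
\end{lem}

We will apply Lemma \ref{lem:nets} to a sketch of the data. Each scale then leads to the following setting, which stays in force for the rest of the subsection. We are given sets $Z\subseteq Y\subset\R^d$ with $|Y|\le3N$, a sketch $G$ of $Y$ such that $GZ$ is $1$-separated, and bumps $h_z$ on $\R^k$, $z\in Z$, vanishing for $|w|\ge2$. For $S\subseteq Z$ put
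\[
F_S(y)=\sum_{z\in S}h_z\big(G(y-z)\big).
\]

\begin{prop}\label{prop:scale}
Let $n$ be the number of points of $Y$ within distance $2N^2$ of $Z$. There is a function $g$ of cost $\lesssim L^{12}n$ with $|g-F_Z|\le N^{-11}$ on $Y$.
\end{prop}

The proof rests on three lemmas. The first replaces $G$ by a map of smaller norm. A $Y$-spanned subspace $E$ \emph{isolates} $z\in Z$ if every $y\in Y$ with $|y-z|\le N^2$ satisfies
\[
y-z\in E\qquad\text{or}\qquad|\Pi_E(y-z)|\ge L^3.
\]
Every larger $Y$-spanned subspace then isolates $z$ as well.

\begin{lem}\label{lem:isolate}
Let $E$ isolate every point of $S\subseteq Z$. There are a linear map $A\colon\R^d\to\R^{3k}$ with $\|A\|\lesssim\sqrt{1+\dim E}$ and bumps $H_z$ such that
\begin{equation}\label{eq:isolate}
H_z\big(A(y-z)\big)=h_z\big(G(y-z)\big)\qquad\text{for all }z\in S,\ y\in Y.
\end{equation}
Moreover, $|Gu|\le|Au|\le2|u|$ for all $u\in E\cap(Y-Y)$.
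\end{lem}

We call $S\subseteq Z$ a \emph{simplex} if there are $o\in Z$ and $R\ge L^4$ such that
\begin{equation}\label{eq:simplex}
|z-o|\le R\ \text{ for all }z\in S,\qquad\Big|\sum_{z\in S}t_z(z-o)\Big|\ge\frac RL\,|t|\ \text{ for all }t\in\R^S.
\end{equation}

\begin{lem}\label{lem:simplex}
Let $S$ be a simplex, and let $E$ isolate every point of $S$. There is a function $g$ of cost $\lesssim L^{11}\sqrt{|S|+\dim E}$ with $|g-F_S|\le N^{-13}$ on $Y$.
\end{lem}

\begin{lem}\label{lem:cyl}
Suppose that $Z'\subseteq Z$ contains no simplex of $s$ points. There are $Y$-spanned subspaces $E_z$, $z\in Z'$, of dimension $\lesssim s\log^2N$, such that the cylinders
\[
\Cyl(z,t)=\big\{y\in Y\ \big|\ |y-z|\le2N^2,\ |\Pi_{E_z}(y-z)|<t\big\}
\]
satisfy $\Cyl(z,t)\cap\Cyl(z',t)=\emptyset$ whenever $|z-z'|\ge\max\{L^4,4t\}$.
\end{lem}

\section{Discussion}\label{sec:discussion}

The conjecture of \cite{LZ} concerns a fixed function on a compact set. It fails on every infinite compact set and for every sequence of samples.

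\begin{cor}
Let $x_1,x_2,\dots$ be distinct points of a compact set $\mathcal K\subseteq B^d$, and let $X_N=\{x_1,\dots,x_N\}$. For every positive sequence $\eta_N\to0$ there is a Lipschitz function $f$ on $\mathcal K$ with
\[
\limsup_{N\to\infty}\frac{V(X_N,f)}{\eta_NN^{\frac12+\frac1{2d}}}=\infty.
\]
\end{cor}

\begin{proof}
The quotients are continuous seminorms on the Banach space of Lipschitz functions on $\mathcal K$. By \eqref{eq:lower_d} and McShane's extension theorem, their norms tend to infinity. Apply the uniform boundedness principle.
\end{proof}

\begin{rem}[Other activations]
Consider a locally Lipschitz activation whose derivative has locally bounded variation, and a compact parameter domain. Integrating the second derivative writes each neuron on $B^d$ as an integral of ReLU neurons. Its total variation is bounded in terms of the activation and the radius of the domain. All our lower bounds therefore carry over, up to this constant.
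\end{rem}

\begin{rem}[Generalization bounds]
For exact representation, \cite[Prop.~3.4]{LZ} bounds the residual term by $V(X,f)$ times the Kantorovich--Rubinstein distance between the training and testing features. If this distance is at least of order $N^{-1/d}$, then \eqref{eq:lower_d} makes the product at least of order $N^{1/2-1/(2d)}$ for some noiseless $1$-Lipschitz labels. Lipschitz regularity alone thus cannot make this bound small.
\end{rem}

\section{Technical proofs}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:dual}, it suffices to bound $\Gamma(X)$ from below for large $N$.

\medskip
\noindent\textbf{Step 1} (Proof of \eqref{eq:lower_d}).
Let $\nu(x)$ be a nearest neighbor of $x$ in $X$, and put $r_x=|x-\nu(x)|$ and $u_x=(x-\nu(x))/r_x$. Select each point independently with probability $1/2$, and keep the selected points $x$ for which $\nu(x)$ is not selected. This shows that there is $I\subset X$ with $n=|I|\ge N/4$ and $\nu(I)\cap I=\emptyset$. For $t\in[-1,1]^I$ let
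\[
p=\sum_{x\in I}t_x\,\frac{\delta_x-\delta_{\nu(x)}}{r_x}.
\]
The function equal to $\operatorname{sign}(t_x)r_x/2$ on $I$ and to $0$ on $X\setminus I$ is $1$-Lipschitz. Hence $\|p\|_{\KR}\ge\|t\|_{\ell^1}/2$.

Let $\mu_x$ be the uniform probability measure on the segment $[x,\nu(x)]$, and let $\mu$ be the average of the $\mu_x$ over $I$. For an open half-space $H$ and $1\le i\le d$, define $v_H^i=((u_x)_i\,\mu_x(H))_{x\in I}$. If $H=\{\langle a,\cdot\rangle+b>0\}$, then
\[
\big\langle p,\sigma(\langle a,\cdot\rangle+b)\big\rangle=\sum_{i=1}^da_i\langle t,v_H^i\rangle.
\]
Moreover, $|v_H^i-v_{H'}^i|^2\le\|v_H^i-v_{H'}^i\|_{\ell^1}\le n\,\mu(H\triangle H')$.

Put $\delta_j=2^{-j}Mn^{-1/d}$, where $M$ is a large constant depending on $d$, and choose $J$ with $n\delta_J\le1$. Let $\mathcal H_j$ be the family given by Theorem \ref{thm:pack} for $\delta_j$, so that $|\mathcal H_j|\le C_dM^{-d}2^{jd}n$. For $j\ge1$, assign to each $H\in\mathcal H_j$ a parent $H'\in\mathcal H_{j-1}$ with $\mu(H\triangle H')\le\delta_{j-1}$. We apply Theorem \ref{thm:LM} to the vectors $v_H^i$, $H\in\mathcal H_0$, with threshold $0$, and to the vectors $v_H^i-v_{H'}^i$, $H\in\mathcal H_j$, $1\le j\le J$, with threshold $4\sqrt{j(d+1)}$. Its hypothesis holds for large $M$, because $\sum_j2^{jd}e^{-j(d+1)}<\infty$. Following the chain of parents, we obtain for every half-space $H$
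\[
|\langle t,v_H^i\rangle|\le1+\sum_{j=1}^J4\sqrt{j(d+1)\,n\delta_{j-1}}\le C_d'\,n^{\frac12-\frac1{2d}}.
\]
Since $\|p\|_{\KR}\ge n/8$, this proves \eqref{eq:lower_d}.

\medskip
\noindent\textbf{Step 2} (A comb or a binary tree).
Apply Theorem \ref{thm:ramsey} and round the ultrametric up to powers of $4$. We get $X'\subseteq X$ with $|X'|\ge\sqrt N$ and an ultrametric with $|x-x'|\le\rho(x,x')\le D|x-x'|$, where $D=4D_0$. The closed $\rho$-balls of $X'$ form a tree under inclusion. A ball of $\rho$-diameter $r>0$ has at least two children. They have diameter at most $r/4$ and are at mutual distance $r$.

The \emph{teeth} of a point $x_0$ are the children of its ancestors that do not contain $x_0$. Let $n=\lceil\log^3N\rceil$. If some point has at least $n$ teeth, we conclude by Step 3. Suppose that none has.

Give each singleton rank $0$. Give any other ball the largest rank of its children, increased by $1$ if that rank occurs at least twice. Starting from a ball of rank $h$, repeatedly pass to a child of largest rank. This decomposes the ball into one point and at most $n$ teeth, all of rank less than $h$. By induction, the ball has at most $(n+1)^h$ points. The rank $h$ of $X'$ therefore satisfies
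\begin{equation}\label{eq:height}
h\ge\frac{\log N}{2\log(n+1)}\ge c\,\frac{\log N}{\log\log N}.
\end{equation}
Every ball of rank $j\ge1$ contains a ball with two children of rank $j-1$. Recursively, we find points $x_\alpha$, $\alpha\in\{0,1\}^h$, and numbers $r_v$ indexed by the words of length less than $h$, with two properties. First, $r_{v0},r_{v1}\le r_v/4$. Second, $\rho(x_\alpha,x_{\alpha'})=r_v$ when $v$ is the longest common prefix of $\alpha\ne\alpha'$. This configuration is treated in Step 4.

\medskip
\noindent\textbf{Step 3} (The comb).
Choose $x_1,\dots,x_n$ in distinct teeth of $x_0$. Put $r_i=\rho(x_i,x_0)$ and $u_i=(x_i-x_0)/r_i$. Then $|u_i|\le1$, and $\rho(x_i,x_j)=\max\{r_i,r_j\}$ for $i\ne j$. For independent random signs $s_i$, let $p=\sum_is_i(\delta_{x_i}-\delta_{x_0})/r_i$. The labels $f(x_0)=0$, $f(x_i)=s_ir_i$ are $2D$-Lipschitz, so $\|p\|_{\KR}\ge n/(2D)$. On the other hand,
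\[
\|p\|_\sigma=\sup_{|a|\le1,\ b}\Big|\sum_is_i\,\psi_{b/r_i}(\langle a,u_i\rangle)\Big|,\qquad\psi_\beta(t)=\sigma(t+\beta)-\sigma(\beta).
\]
For $|t|\le1$, the function $\beta\mapsto\psi_\beta(t)$ is $1$-Lipschitz and constant on each side of $[-1,1]$. So the sum changes by at most $1$ when $b$ is moved to the nearest of the numbers $lr_i/n$, where $l$ is an integer, $|l|\le n$ and $1\le i\le n$.

For each of these at most $3n^2$ values of $b$, the contraction principle \cite[Thm.~4.12]{LT} bounds the expected supremum over $a$ by $2\E|\sum_is_iu_i|\le2\sqrt n$. By the bounded differences inequality, the supremum exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/(2n)}$. Hence $\|p\|_\sigma\le C\sqrt{n\log n}$ for some choice of signs, and $\Gamma(X)\ge c\sqrt{n/\log n}\ge c\log N$.

\medskip
\noindent\textbf{Step 4} (The binary tree).
Define $x_v$ by padding $v$ with zeros. For signs $s_v$, let
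\[
p_v=s_v2^{-|v|}\,\frac{\delta_{x_{v1}}-\delta_{x_{v0}}}{r_v},\qquad p=\sum_{|v|<h}p_v.
\]
Let $f(x_\alpha)$ be the sum of $s_vr_v$ over the words $v$ such that $v1$ is a prefix of $\alpha$. If $v$ is the longest common prefix of $\alpha\neq\alpha'$, then $|f(x_\alpha)-f(x_{\alpha'})|\le2r_v$. Thus $f$ is $2D$-Lipschitz. Since $\langle p,f\rangle=h$, we have $\|p\|_{\KR}\ge h/(2D)$.

Let $m_v\in\R^d$ be the first moment of $\sum p_{v'}$, the sum running over $v$ and its extensions, with $m_v=0$ for $|v|=h$. We choose the signs from the leaves upward. Reversing all the signs in the subtree of $v0$ or of $v1$ if necessary, we can ensure that $|m_v|^2\le4^{-|v|}+|m_{v0}|^2+|m_{v1}|^2$. By induction, $|m_v|\le\sqrt2\cdot2^{-|v|}$.

Fix $\ell=\langle a,\cdot\rangle+b$ with $|a|\le1$. Call a word $v$ \emph{crossed} if $\ell$ takes both a positive and a negative value on the points below $v$. The uncrossed words all of whose proper prefixes are crossed satisfy $\sum2^{-|v|}=1$. Below each of them, $\sigma\circ\ell$ equals $\ell$ or $0$. The uncrossed words therefore contribute at most $\sqrt2$ to $|\langle p,\sigma\circ\ell\rangle|$.

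Let $o_v\le r_v$ be the oscillation of $\ell$ on the points below $v$. The crossed words contribute at most
\[
\Sigma=\sum_{v\text{ crossed}}\gamma_v,\qquad\gamma_v=2^{-|v|}\,\frac{o_v}{r_v}.
\]
Those with an uncrossed child account for at most $2$ in this sum. If both children of $v$ are crossed, the convex hulls of their ranges both contain $0$, so $o_v\le o_{v0}+o_{v1}$. This gives $\gamma_v\le(\gamma_{v0}+\gamma_{v1})/2$. Hence $\Sigma\le2+\Sigma/2$, and $\|p\|_\sigma\le4+\sqrt2$. We conclude that $\Gamma(X)\ge h/(12D)$, and \eqref{eq:height} gives \eqref{eq:lower_log}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
Let $|Y|\le N^4$, and let $G$ be a standard Gaussian $k\times d$ matrix divided by $\sqrt{40\log N}$. For a subspace $E$ of dimension $j\ge1$, the exponential Markov inequality gives
\[
\mathbb P\big(\|G\Pi_E\|_F^2>j\big)\le2^{kj/2}N^{-10j}.
\]
There are at most $N^{8j}$ such subspaces that are $Y$-spanned, and we also use the estimate for $E=\R^d$. For each of the at most $N^8$ nonzero vectors $u\in Y-Y$,
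\[
\mathbb P\big(|Gu|<|u|/L\big)\le\big(\sqrt{40\log N}/L\big)^k\le L^{-k/2}\le N^{-10}.
\]
For large $N$, these probabilities add up to less than $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:isolate}]
Let $G'$ be a sketch of $\Pi_EY$, and set
\[
A=\Big(G\Pi_E,\ \frac{G'\Pi_E}{2L},\ \frac GN\Big),\qquad H_z=h_z\otimes\chi\otimes\chi.
\]
Since $E\cap(Y-Y)\subseteq\Pi_EY-\Pi_EY$, the subspace $E$ is also $\Pi_EY$-spanned. The bounds on $A$ follow.

Let $u=y-z$. If $|u|>N^2$, then $h_z(Gu)=0$ and the third factor of $H_z(Au)$ vanishes. If $|\Pi_Eu|\ge L^3$, then $h_z(Gu)=0$ and the second factor vanishes. Otherwise $u\in E$, and the first factor equals $h_z(Gu)$. When it is nonzero, we have $|Gu|\le2$ and $|u|\le2L$, so the other two factors equal $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simplex}]
Translate so that $o=0$, and enlarge $E$ by the span of $S$. Put $\omega=\sqrt{|S|+\dim E}$; the enlargement changes this number by a factor of at most $\sqrt2$. Take $A$ and $H_z$ from Lemma \ref{lem:isolate}, so that $\|A\|\lesssim\omega$ and $|Az|\le2R$ for $z\in S$.

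A \emph{mixture of mass $M$} is a function $y\mapsto M\,\E[H(By+b)]$, where the bump $H$, the linear map $B$ and the vector $b$ are random, and $\E\|B\|^2\lesssim\omega^2$. It is $\lesssim M$ in absolute value. For $M\ge1$ it has cost $\lesssim M\omega$, by Lemma \ref{lem:bumps}. Sums of mixtures are mixtures, and their masses add. A product of $\lesssim1$ mixtures is a mixture whose mass is the product of the masses: take independent copies and the tensor product of the bumps. It suffices to approximate $F_S$ by a mixture of mass $\lesssim L^{11}$.

\medskip
\noindent\textbf{Step 1} (Dual coordinates).
By \eqref{eq:simplex}, the pseudoinverse of the matrix with columns $z\in S$ provides linear forms $\ell_z$ with
\[
\ell_z(z')=R\,\mathbf 1_{z=z'}\quad\text{for }z,z'\in S,\qquad\sum_{z\in S}\ell_z(u)^2\le L^2|u|^2\quad\text{for }u\in\R^d.
\]
Set $\lambda(y)=\sum_{z\in S}\min\{1,\ell_z(y)^2\}$. We say that $y\in Y$ is \emph{near} $z$ if $|y-z|\le2L$. If it is not, both sides of \eqref{eq:isolate} vanish. If it is, then
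\begin{equation}\label{eq:near}
|\ell_z(y)-R|\le2L^2\qquad\text{and}\qquad\lambda(y)\le5L^4.
\end{equation}
Fix $\varphi\in C_c^\infty((-1,1))$ whose integer translates sum to $1$. On $Y$ we then have
\[
F_S=\sum_{j\in\mathbb Z,\ |j-R|\le3L^2}F^j,\qquad F^j(y)=\sum_{z\in S}H_z\big(A(y-z)\big)\,\varphi(\ell_z(y)-j).
\]

\medskip
\noindent\textbf{Step 2} (Moving all the bumps to one place).
Fix one such $j$, and note that $j\ge R/2$. In $\R^{3k}\times\R$ define
\[
T(y)=(Ay,-j),\qquad\beta_z=(-Az/j,\,1),\qquad\widetilde H_z(w,s)=H_z(w+sAz/j)\,\varphi(s).
\]
Since $|Az|/j\le4$, we have $|\beta_z|\le5$ and the $\widetilde H_z$ are bumps. For every real $t$,
\[
\widetilde H_z\big(T(y)+t\beta_z\big)=H_z\big(A(y-z)\big)\,\varphi(t-j).
\]
This expression vanishes for $t=0$. For $y\in Y$ it also vanishes for $t=-\ell_z(y)$, because $\ell_z(y)>0$ when $y$ is near $z$. Writing $\Delta_v\Psi=\Psi(\cdot+v)+\Psi(\cdot-v)-2\Psi$, we obtain
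\begin{equation}\label{eq:differences}
F^j(y)=\sum_{z\in S}\big(\Delta_{\ell_z(y)\beta_z}\widetilde H_z\big)(T(y))\qquad\text{for }y\in Y.
\end{equation}

Expand the $\widetilde H_z$ in real Fourier series on a common cube, and multiply the basis functions by a cutoff supported in the cube and equal to $1$ on all the supports. This gives $\widetilde H_z=\sum_\nu c_{z,\nu}e_\nu$ with $|c_{z,\nu}|\le b_\nu$, where $b_\nu$ is independent of $z$ and decays faster than every power of the frequency. Choose $\nu$ with polynomially decaying probabilities $\pi_\nu$, and choose a uniform sign $\pm$. Put $\Phi=\pm2b_\nu e_\nu/\pi_\nu$ and $\alpha_z=c_{z,\nu}^\pm/b_\nu$. Then $\Phi$ is a random bump, $\alpha_z\in[0,1]$, and
\begin{equation}\label{eq:common}
\widetilde H_z=\E[\alpha_z\Phi]\qquad\text{for every }z\in S.
\end{equation}

\medskip
\noindent\textbf{Step 3} (Extracting the linear term).
Given $\Phi$ and $\alpha$, let $\xi_z(\tau)$, $\tau\ge0$, be independent random walks that start at $0$ and jump by $+1$ and by $-1$ at rate $\alpha_z$ each. Define
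\[
u_\tau(y)=\E\,\Phi\Big(T(y)+\sum_{z\in S}\xi_z(\tau)\,\ell_z(y)\,\beta_z\Big).
\]
The linear map $\sum_z\xi_z(\tau)\ell_z(\cdot)\beta_z$ has mean square Frobenius norm $\lesssim\tau L^2|S|$. So $u_\tau$ is a mixture of mass $1$ for $\tau\le L^{-2}$.

The argument of $\Phi$ is a Markov process with generator $\mathcal L_y=\sum_z\alpha_z\Delta_{\ell_z(y)\beta_z}$. By \eqref{eq:differences} and \eqref{eq:common},
\[
\partial_\tau u_\tau(y)\big|_{\tau=0}=F^j(y)\qquad\text{for }y\in Y.
\]
We have $\|\Delta_v\Psi\|_{C^i}\lesssim_i\min\{1,|v|^2\}\|\Psi\|_{C^{i+2}}$. Therefore $\|\mathcal L_y^i\Phi\|_\infty\lesssim_i\lambda(y)^i$, and $|\partial_\tau^iu_\tau(y)|\lesssim_i\lambda(y)^i$ for all $\tau\ge0$.

Let $m=\lceil14/\eps\rceil+11$ and $\tau=L^{-9}$. Choose $c_0,\dots,c_m$ such that $\sum_ic_iQ(i)=Q'(0)$ for all polynomials $Q$ of degree at most $m$. Taylor's formula gives
\[
\Big|\tau^{-1}\sum_{i=0}^mc_iu_{i\tau}(y)-F^j(y)\Big|\lesssim\tau^m\lambda(y)^{m+1}\qquad\text{for }y\in Y.
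\]
Summing over $j$, we obtain a mixture $g_1$ of mass $\lesssim L^{11}$ such that
\begin{equation}\label{eq:g1}
|g_1(y)-F_S(y)|\lesssim L^{10-m}\qquad\text{for all }y\in Y\text{ with }\lambda(y)\le L^8.
\end{equation}

\medskip
\noindent\textbf{Step 4} (Removing the remaining points).
Let $\zeta_z$ be Bernoulli variables of mean $L^{-5}$ and $\gamma_z$ standard Gaussian variables, all independent. The function
\[
\kappa(y)=\E\,\chi\Big(\sum_{z\in S}\zeta_z\gamma_z\ell_z(y)\Big)\in[0,1]
\]
is a mixture of mass $1$. Given $\zeta$, the argument of $\chi$ is a centered Gaussian variable of variance $v=\sum_z\zeta_z\ell_z(y)^2$. Hence
\[
1-\kappa(y)\le\E\min\{1,v\}\le L^{-5}\lambda(y).
\]
By \eqref{eq:near}, this is at most $5/L$ if $y$ is near a point of $S$.

Now let $\lambda(y)>L^8$. The sum $\sum_z\zeta_z\min\{1,\ell_z(y)^2\}$ is at most $v$. Its mean is at least $L^3$, and its variance is at most its mean. So $v\ge L^3/2$ with probability at least $1-4L^{-3}$, and consequently $\kappa(y)\lesssim1/L$.

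The function $g_2=(1-(1-\kappa)^m)^m$ is a mixture of mass $\lesssim1$ with values in $[0,1]$. It satisfies $1-g_2\lesssim L^{-m}$ at the points near $S$, and $g_2\lesssim L^{-m}$ where $\lambda>L^8$. Put $g=g_1g_2$. At the points of $Y$ near $S$, \eqref{eq:g1} gives $|g-F_S|\lesssim L^{11-m}$. At the other points of $Y$ we have $F_S=0$. There $|g|\lesssim L^{11-m}$, by \eqref{eq:g1} if $\lambda\le L^8$ and by the bound on $g_2$ otherwise. Since $L^{11-m}\le N^{-14}$, the lemma is proved.
\end{proof}

The next two proofs use the ball-growing decomposition \cite{LS}.

\begin{lem}\label{lem:color}
Let $\rho>0$. A set of at most $3N$ points can be partitioned into clusters, colored with $\lesssim\log N$ colors, with the following properties. Each cluster lies within distance $\rho\log_2(3N)$ of one of its points. Distinct clusters of the same color are at distance greater than $\rho$.
\end{lem}

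\begin{proof}
To form one color, declare all uncolored points available. Pick an available point $o$, and let $B_i$ be the set of available points within distance $i\rho$ of $o$. The least $i\ge0$ with $|B_{i+1}|\le2|B_i|$ is at most $\log_2(3N)$. Make $B_i$ a cluster, make $B_{i+1}$ unavailable, and repeat. Each color covers at least half of the uncolored points.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cyl}]
For each dyadic $\rho\in[L^4,8N^2]$, apply Lemma \ref{lem:color} to $Z'$ with parameter $2\rho$. For a cluster $\cC$, let $\cC^+$ be the set of points of $Z'$ within distance $\rho$ of $\cC$. The sets $\cC^+$ of one color are disjoint. Each lies in a ball of radius $R=3\rho\log_2(3N)$ about a point $o\in\cC$. Put $\theta=\rho/(8R)$, which is of order $1/\log N$.

Select $z_1,z_2,\ldots\in\cC^+$, for as long as possible, so that $z_i-o$ is at distance greater than $\theta R$ from the span of the earlier vectors. We claim that fewer than $8s$ points are selected. Otherwise, the Gram matrix $Q$ of the vectors $(z_i-o)/R$, $i\le8s$, satisfies $\det Q\ge\theta^{16s}$ and $\operatorname{tr}Q\le8s$. If more than $4s$ of its eigenvalues were below $\theta^4/3$, the inequality $x\le e^{x/e}$ applied to the others would give
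\[
\det Q\le(\theta^4/3)^{4s}e^{8s/e}<\theta^{16s}.
\]
So $Q\succeq(\theta^4/3)M$ for an orthogonal projection $M$ of rank $4s$. Theorem \ref{thm:RI}, applied to $M$, yields $s$ indices such that every $t$ supported on them satisfies
\[
\Big|\sum_it_i(z_i-o)\Big|^2\ge\frac{R^2\theta^4}{24}\,|t|^2\ge\frac{R^2}{L^2}\,|t|^2.
\]
These $s$ points form a simplex, a contradiction.

Thus there is a $Y$-spanned subspace $E_\cC$ of dimension less than $8s$ that is within distance $\rho/8$ of every vector of $\cC^+-o$. Let $E_z$ be the sum of the $E_\cC$ over all $\rho$ and all $\cC$ with $z\in\cC^+$. Then $\dim E_z\lesssim s\log^2N$.

Suppose that $|z-z'|\ge\max\{L^4,4t\}$ and that $y$ belongs to both cylinders. Then $|z-z'|\le4N^2$. Take the dyadic $\rho$ with $\rho/2<|z-z'|\le\rho$, and the cluster $\cC$ containing $z$. Both points lie in $\cC^+$, so $E_\cC\subseteq E_z\cap E_{z'}$. We reach the contradiction
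\[
2t>|\Pi_{E_\cC}(z-z')|\ge|z-z'|-\rho/4\ge|z-z'|/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Let $q(z)-1$ be the least dimension of a subspace isolating $z$, so that $1\le q(z)\le N+1$. Split $Z$ into the $\lesssim\log N$ classes $\{z\mid q\le q(z)<2q\}$ with $q$ dyadic. Note that $|Z|\le n$. In a class with $q\le L$, Lemmas \ref{lem:isolate} and \ref{lem:bumps} reproduce each $F_{\{z\}}$ exactly on $Y$ at cost $\lesssim L$. Fix a class with $q>L$, and put $s=\lceil q/L\rceil$.

\medskip
\noindent\textbf{Step 1} (Simplices).
Remove disjoint simplices of $s$ points from the class for as long as possible. The points of such a simplex $S$ are isolated by a common subspace of dimension at most $2qs\le2Ls^2$. Lemma \ref{lem:simplex} approximates $F_S$ at cost $\lesssim L^{12}|S|$. Over all classes, these approximations have total cost $\lesssim L^{12}n$ and total error at most $3N^{-12}$.

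\medskip
\noindent\textbf{Step 2} (The remainder is covered by few balls).
Let $Z'$ be the rest of the class. Lemma \ref{lem:cyl} applies to it, and $\dim E_z\le q/4$ for large $N$. The subspace $E_z+\spn(\Cyl(z,L^3)-z)$ isolates $z$. Since $q(z)\ge q$, it follows that $|\Cyl(z,L^3)|\ge q/2$.

Let $\cN$ be a maximal $L^4$-separated subset of $Z'$. The cylinders $\Cyl(z,L^3)$, $z\in\cN$, are disjoint, and they consist of points counted by $n$. Therefore
\begin{equation}\label{eq:few}
|\cN|\le2n/q.
\end{equation}

\medskip
\noindent\textbf{Step 3} (Clusters).
Apply Lemma \ref{lem:color} to $\cN$ with parameter $8L^4$. For each cluster $\cC$ define
\[
U_\cC=\bigcup_{z\in\cC}\Cyl(z,2L^4),\qquad\widehat E_\cC=\spn(U_\cC-U_\cC)+\sum_{z\in\cC}E_z.
\]
The sets $U_\cC$ of one color are disjoint, by Lemma \ref{lem:cyl}. Together with \eqref{eq:few}, this gives
\begin{equation}\label{eq:dimensions}
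\sum_\cC\big(1+\dim\widehat E_\cC\big)\le\sum_\cC|U_\cC|+\frac q4\,|\cN|\lesssim n\log N.
\end{equation}

Assign each $z'\in Z'$ to a point $z\in\cN$ with $|z-z'|<L^4$, and let $S_\cC$ be the set of points assigned to $\cC$. Then $S_\cC\subseteq U_\cC$. The subspace $\widehat E_\cC$ isolates every $z'\in S_\cC$. Indeed, let $y\in Y$ with $|y-z'|\le N^2$. If $y\in\Cyl(z,2L^4)$, then $y-z'\in\widehat E_\cC$. Otherwise $|\Pi_{E_z}(y-z')|\ge L^4$.

Apply Lemma \ref{lem:isolate} to $S_\cC$ and $\widehat E_\cC$. Since $S_\cC-S_\cC\subseteq\widehat E_\cC$, the points $Az'$, $z'\in S_\cC$, are $1$-separated and lie in a ball of radius $L^5$. By Lemma \ref{lem:bumps}, $F_{S_\cC}$ agrees on $Y$ with a function of cost
\[
\lesssim L^3\sqrt{|S_\cC|\,\big(1+\dim\widehat E_\cC\big)}.
\]
By \eqref{eq:dimensions} and the Cauchy--Schwarz inequality, these costs add up to $\lesssim L^3n\sqrt{\log N}$. Summing over the classes proves the proposition.
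\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $p$ be a measure on $X$ of mass zero with $\|p\|_{\KR}=1$, and let $f$ be $1$-Lipschitz with $\langle p,f\rangle=1$. We must show that $1\lesssim L^{14}N\|p\|_\sigma$. By Kantorovich duality,
\[
p=\sum_ew_e\,\frac{\delta_{x_e}-\delta_{x_e'}}{|x_e-x_e'|},\qquad x_e,x_e'\in X,\quad w_e\ge0,\quad\sum_ew_e=1.
\]
Replacing $X$ by $X/r$, and $p$ by $r$ times its image, preserves the $w_e$ and both norms of $p$. When we work at a given dyadic scale $r$, we use this dilation to assume $r=1$. Fix a dyadic $\eta\in[N^{-7}/2,N^{-7}]$.

\medskip
\noindent\textbf{Step 1} (Simplifying $p$ at one scale).
Let $r=1$, and let $\pi$ map each point of $X$ to a nearest point of $\cN_{\eta^2}(X)$. We define a measure $p_r$ as follows. In each term with $|x_e-x_e'|\ge\eta$, move the two atoms by $\pi$ and keep their masses. Group the remaining terms according to $x=\pi(x_e)$, and replace the group of $x$ by
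\[
\frac{\delta_{x+\eta v_x}-\delta_x}\eta,\qquad\text{where}\quad v_x=\sum_{e\text{ in the group}}w_e\,\frac{x_e-x_e'}{|x_e-x_e'|}.
\]
Since $\sum_x|v_x|\le1$, Taylor's formula gives, for every $\psi\in C^2(\R^d)$,
\begin{equation}\label{eq:pr}
|\langle p-p_r,\psi\rangle|\le3\eta\big(\|\nabla\psi\|_\infty+\|\nabla^2\psi\|_\infty\big).
\end{equation}
Moreover, $\|p_r\|_{\mathrm{TV}}\le4N/\eta\lesssim N^8$. In the original coordinates, $p_r$ has at most two atoms for each point of $\cN_{\eta^2r}(X)$, both within distance $r$ of that point.

\medskip
\noindent\textbf{Step 2} (Decomposition of the labels).
Call a dyadic $r$ \emph{relevant} if $r\le|x-x'|\le6Lr$ for some $x,x'\in X$. There are $\lesssim N^2\log N$ relevant scales. By Lemma \ref{lem:sketch}, the union of $X$ and the supports of all relevant $p_r$ has a sketch $G$.

The function $f\circ G^{-1}/L$ is $1$-Lipschitz on $GX$. Let $Z_r\subseteq X$ be the preimage of $\cN_r^6(GX)$. Lemma \ref{lem:nets} gives $\sum_r|Z_r|\le10N$ and, on $X$,
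\begin{equation}\label{eq:decomposition}
f=\mathrm{const}+L\sum_rF_r,\qquad F_r(y)=\sum_{z\in Z_r}r\,h_{r,z}\Big(\frac{G(y-z)}r\Big).
\end{equation}
For every $z\in Z_r$ there is $z'\in X$ with $r\le|G(z-z')|\le6r$, and hence with $r\le|z-z'|\le6Lr$. So only relevant scales occur.

Let $Y_r=Z_r\cup\operatorname{supp}p_r$, and let $n_r$ be the number of points of $Y_r$ within distance $2N^2r$ of $Z_r$. Consider a point $x\in\cN_{\eta^2r}(X)$ within distance $(2N^2+1)r$ of some $z\in Z_r$. The net points nearest to $z$ and to $z'$ are distinct. So one of them differs from $x$, and it lies within distance $3N^2r$ of $x$. Thus $x\in\cN^T_{\eta^2r}(X)$ with $T=3N^2\eta^{-2}$. Lemma \ref{lem:nets}(1) now yields
\begin{equation}\label{eq:count}
\sum_rn_r\le\sum_r|Z_r|+2\sum_r\big|\cN^T_{\eta^2r}(X)\big|\lesssim N\log N.
\end{equation}

\medskip
\noindent\textbf{Step 3} (Summation over the scales).
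Fix a scale with $Z_r\ne\emptyset$, and dilate so that $r=1$. Proposition \ref{prop:scale}, applied to $Z_r\subseteq Y_r$, provides $g$ of cost $\lesssim L^{12}n_r\lesssim N^2$ with $|g-F_r|\le N^{-11}$ on $Y_r$. The first two derivatives of $g$ are $\lesssim N^4$. Those of $F_r$ are $\lesssim N$, because $\|G\|\le\sqrt N$ and the bumps have bounded overlap. By \eqref{eq:pr},
\[
|\langle p,F_r-g\rangle|\lesssim N^8\cdot N^{-11}+\eta N^4\lesssim N^{-3}.
\]
Therefore $|\langle p,F_r\rangle|\lesssim L^{12}n_r\|p\|_\sigma+N^{-3}$, an inequality that the dilation does not affect. At most $10N$ scales occur, so \eqref{eq:decomposition} and \eqref{eq:count} give
\[
1=\langle p,f\rangle\lesssim L^{13}N\log N\,\|p\|_\sigma+LN^{-2}.
\]
For large $N$, the last term is absorbed by the left-hand side. Hence $\Gamma(X)\lesssim L^{14}N=N^{1+14\eps}$. Since $\eps$ was arbitrary, \eqref{eq:dual} completes the proof.
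\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

\textit{Conclusion.} For Lipschitz labels, the value of the exact representation problem cannot be bounded independently of $N$, whatever the features. Its smallest worst-case growth is polynomial in fixed dimension and essentially logarithmic in arbitrary dimension. Its largest growth has exponent $1$ in both settings.

\medskip
\textit{Perspectives.} Two gaps remain in Table \ref{table}. The first is the factor $\log\log N$ in \eqref{eq:lower_log}. For the set of Proposition \ref{prop:tree}, Step 4 of the proof of Theorem \ref{thm:lower} gives the exact order $\log N$, but we have not proved this lower bound for all sets. The second is the factor $N^\eps$ in Theorem \ref{thm:free}. We do not know whether $\Lambda(X)\le CN$ holds with a universal constant.

The proof of Theorem \ref{thm:free} also depends on the Euclidean structure. It would be interesting to find the worst-case exponent when the features are measured in $\ell^\infty$ and the inner weights in $\ell^1$.

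\appendix

\section{Dual formulation of the extremal problem}\label{app:dual}

For a signed measure $p$ on $X$, let $\|p\|_\Omega=\max_{(a,b)\in\Omega}|\langle p,\sigma(\langle a,\cdot\rangle+b)\rangle|$. The absence of a relaxation gap and strong duality \cite[Thm.~2.9 and Lem.~A.2]{LZ} give
\begin{equation}\label{eq:strong}
V(X,f)=\max\big\{\langle p,f\rangle\ \big|\ \|p\|_\Omega\le1\big\}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:dual}]
Neurons with $|a|\le1$ are $1$-Lipschitz, so $\Gamma(X)\ge1$. Let $p$ have mass zero. Since $X\subset B^d$, the pairing of $p$ with such a neuron does not change when $b$ is truncated to $[-1,1]$. Hence
\[
\|p\|_\Omega\le\|p\|_\sigma\le\sqrt2\,\|p\|_\Omega.
\]
After subtracting a constant, a $1$-Lipschitz function on $X$ is bounded by $1$. So \eqref{eq:strong} gives $\|p\|_{\KR}\le\Lambda(X)\|p\|_\sigma$, that is, $\Gamma(X)\le\Lambda(X)$.

Conversely, let $\|p\|_\Omega\le1$, and let $m$ be the mass of $p$. The neuron $(a,b)=(0,1)$ shows that $|m|\le1$. For any $x\in X$, the measure $p'=p-m\delta_x$ has mass zero, and $\|p'\|_\sigma\le\sqrt2(1+\sqrt2)<4$. If $\|f\|_\infty\le1$ and $\Lip(f)\le1$, then $\langle p,f\rangle\le1+4\Gamma(X)\le5\Gamma(X)$.
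\end{proof}

\end{document}
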